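# Knowing When to Give Up: Tight Memory Bounds for Reachability with Expected Conditional Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

A bound $\ell$ on the *expected conditional distance (ECD)* makes reachability specifications PAC-learnable. It also makes good policies depend on time, since they must abandon runs that have become too long. The known $\varepsilon$-optimal policies count steps up to order $\ell/\varepsilon$. We ask how much memory is really needed, and we determine the answer up to constant factors. In the worst case over all MDPs, the number of memory states is

$$\Theta\Big(\sqrt{\tfrac{\ell}{\varepsilon}\ln\tfrac{e}{\varepsilon\ell}}\Big)\ \text{ if }\varepsilon\ell\le1,\qquad \Theta(1/\varepsilon)\ \text{ if }\varepsilon\ell\ge1 .$$

If the ECD may exceed $\ell$ by a factor $1+\eta$, where $\varepsilon\le\eta\le1$, then $O(\eta^{-1}\ln(e\eta/\varepsilon))$ states suffice. We also show that the tight bound fails if (a) the memory is updated deterministically, (b) the memory is a randomized counter that ignores the run, or (c) the agent cannot give up.

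## 1. Introduction

Reachability in a Markov decision process (MDP) has positional optimal policies, but it cannot be learned with PAC guarantees. Svoboda, Bansal and Chatterjee (2024) restore learnability by bounding the ECD, which is the expected length of a run when unsuccessful runs count as zero. The agent maximizes the reachability probability among policies with ECD at most $\ell$, and it may give up at any time.

This change has a cost that has not been examined: positional policies no longer suffice. The same state may be worth pursuing early in a run and worth abandoning later. The planning algorithm of Svoboda et al. therefore tracks the step number up to $4\ell/\varepsilon$, along with a remaining budget. We ask:

*How much must an agent remember in order to know when to give up?*

The natural guess is an approximate step counter. We show that the best memory is polynomially smaller than any such counter. It keeps time precisely only where the current state makes precision valuable.

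We make three contributions. First, we prove a lower bound for all finite-memory policies. Second, we prove a matching upper bound, logarithmic factor included, that is independent of the size and the transition probabilities of the MDP. Third, we identify the features on which this bound depends. For fixed $\ell$ and $\varepsilon\to0$, the results are as follows.

| Memory model | Memory states |
|---|---|
| Stochastic updates | $\Theta(\sqrt{\varepsilon^{-1}\ln\varepsilon^{-1}})$ |
| Stochastic updates that ignore the run | $\Omega(\varepsilon^{-2/3})$ |
| Deterministic updates | $\Theta(\varepsilon^{-1})$ |
| Any updates, no giving up | unbounded |

**Outline.** Section 2 fixes notation and Section 3 states the main theorem. The lower bounds are in Section 4 and the upper bound is in Section 5.

### 1.1. Related Work

ECD is due to Svoboda et al. (2024), and a variant for stochastic games to Asadi et al. (2026). Both works unfold time up to a finite horizon. In verification, ECD is an instance of a *partial expectation* (Chen et al., 2013; Piribauer & Baier, 2019), for which optimal schedulers track the accumulated weight.

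The closest work on memory is that of Chatterjee & Ibsen-Jensen (2012). For finite-horizon reachability with $n$ states and fair coins, they show that deterministic counter-based $\varepsilon$-optimal strategies need $\Theta(n+\log\log\varepsilon^{-1})$ bits. We use the stochastic-update strategies of Brázdil et al. (2011), and our bounds do not involve $n$.

Replacing a clock by a small Markov chain is a classical idea (Morris, 1978; Carr, 1998). Its precision is limited by the variance bound of Aldous & Shepp (1987); see also the spectral bounds of Baumann & Linnhoff-Popien (2026). Our Lemma A.1 builds on the martingale argument of Aldous and Shepp. Lemma 5.2 uses an idea from bounded policy iteration (Poupart & Boutilier, 2003), namely dominating a controller node by a mixture of backed-up nodes. The count in Lemma 5.4 resembles the size bounds for well-separated decompositions (Callahan & Kosaraju, 1995).

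## 2. Preliminaries

**MDPs.** Let $\mathcal M=(S,A,s_0,P)$ be a finite MDP with absorbing targets $T\subseteq S$ and $s_0\notin T$. As in Svoboda et al. (2024, Section 5.2 and Appendix C), a *give-up* action leads to an absorbing state $s_\bot\notin T$. States outside $T\cup\{s_\bot\}$ are *live*.

**ECD.** Let $\tau$ be the time of the first visit to $T$. For a randomized, history-dependent policy $\pi$, the reachability probability and the ECD are

$$J(\pi)=\Pr\nolimits_\pi(\tau<\infty),\qquad D(\pi)=\mathbb E_\pi[\tau\,\mathbf 1\{\tau<\infty\}].$$

We write $J_s,D_s$ when the run starts at $s$. Let $\mathcal J^*(\ell)=\sup\{J(\pi):D(\pi)\le\ell\}$.

**Finite memory.** A policy with $m$ memory states starts from a random memory state. It draws each action from a distribution determined by the current state and memory state. It draws the next memory state from a distribution determined by the current one and the transition $(s,a,s')$ just taken.

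The policy has *deterministic updates* if the initial and next memory states involve no randomness. Its actions may still be random. It is a *timer policy* if the update ignores the transition, so that the memory is an autonomous Markov chain.

Throughout, $c$, $C$ and the constants in asymptotic notation are positive and absolute.

## 3. Memory under an ECD Budget

**Definition 3.1.** Let $\ell\ge1$, $\varepsilon\in(0,1)$ and $\eta\in[0,1]$. Then $\mathsf{Mem}(\ell,\varepsilon,\eta)$ is the least $m$ such that every MDP has a policy $\pi$ with $m$ memory states and

$$D(\pi)\le(1+\eta)\ell,\qquad J(\pi)\ge\mathcal J^*(\ell)-\varepsilon .$$

For $\eta=0$, these conditions define the set $\Pi^\varepsilon_{\mathsf{opt}}(\mathcal M,T,\ell)$ of Svoboda et al.

**Theorem 3.2 (Main theorem).** *Let $\rho$ be the least number with $\rho\ge\max\{\eta,\varepsilon\}$ and $\ell\rho^2\ge\varepsilon\ln(e\rho/\varepsilon)$. Put $\Lambda=\ln(e\rho/\varepsilon)$. Then*

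$$c\,\frac{\min\{\Lambda,1/\rho\}}{\rho}\ \le\ \mathsf{Mem}(\ell,\varepsilon,\eta)\ \le\ C\,\frac{\Lambda}{\rho}.$$

Note that $\rho\le1$, since $1$ satisfies both conditions.

**Corollary 3.3 (Exact budget).** *For all $\ell\ge1$ and $\varepsilon\in(0,1)$,*

$$\mathsf{Mem}(\ell,\varepsilon,0)=\begin{cases}\Theta\Big(\sqrt{(\ell/\varepsilon)\ln\big(e/(\varepsilon\ell)\big)}\Big)&\text{if }\varepsilon\ell\le1,\\[2pt] \Theta(1/\varepsilon)&\text{if }\varepsilon\ell\ge1.\end{cases}$$

*Proof.* If $\varepsilon\ell\ge1$, then $\rho=\varepsilon$ and $\Lambda=1$. Otherwise $x=\rho/\varepsilon$ solves $x^2/\ln(ex)=1/(\varepsilon\ell)$. The left side lies between $x$ and $x^2$, so $\Lambda=\Theta(\ln(e/(\varepsilon\ell)))$. Moreover $\Lambda/\rho=\sqrt{\ell\Lambda/\varepsilon}$. The two bounds match because $\rho\Lambda\le\sqrt{\varepsilon\ell}\,\Lambda^{3/2}=O(1)$. □

**Remark 3.4 (Slack in the budget).** The ratio $\Lambda/\rho$ decreases in $\rho$. Hence $O(\eta^{-1}\ln(e\eta/\varepsilon))$ states suffice whenever $\eta\ge\varepsilon$. This is tight when $\rho=\eta$ and $\eta\Lambda\le1$.

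**Key intuition.** Both bounds go through the payoff

$$U_H(\pi)=H\,J(\pi)-D(\pi).$$

A continuation with parameters $(J,D)$, started at *age* $y$ (after $y$ steps), is worth $(H-y)J-D$. So at each state, a memory state is a line in the age, and $m$ memory states approximate a convex value function by $m$ lines. ECD charges a step in proportion to the chance of success, so the slopes must be right up to *relative* error. This takes about $1/\rho$ lines on each of $\Lambda$ scales.

The next lemma converts guarantees on $U_H$ into a budget that is met exactly.

**Lemma 3.5 (Mixing).** *Let $\ell'>0$, $\delta\in(0,1]$ and $J_0\le1$. Suppose that for every $H\ge\ell'/2$, some policy $\pi_H$ with $m$ memory states has $U_H(\pi_H)\ge HJ_0-\ell'$. Then some policy with $2m$ memory states has $D\le\ell'$ and $J\ge J_0-\delta$.*

*Proof.* Consider the policies $\pi_H$ with $1/H=j\delta/\ell'$ for $1\le j\le\lceil1/\delta\rceil$, together with immediate giving up. By linear programming duality, their best mixture with $D\le\ell'$ has reachability probability

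$$\min_{\lambda\ge0}\max_\pi\,[J(\pi)+\lambda(\ell'-D(\pi))].$$

For $\lambda\ge1/\ell'$, giving up makes the bracket at least $1$. Otherwise choose $H$ with $\lambda\le1/H\le\lambda+\delta/\ell'$. Then $\pi_H$ makes the bracket at least $J_0-\delta$. A basic optimal solution mixes at most two policies, and the initial memory state chooses between them. □

## 4. Lower Bounds on Memory

**Key ideas.** The run passes through $k$ waiting states, and in each of them the policy loses track of time. Exponentially weighted delays before and after these states make $k$ different ranges of ages equally important. The memory must be shared among these ranges, which costs a factor $k$. The reachability probability shrinks only by a factor $e^{O(k)}$, so $k$ can be logarithmic.

**Lemma 4.1.** *For all integers $k,m\ge1$ and all $\ell\ge1$, there are an MDP, a number $H\le C(m+e^{Ck}\ell)$ and a policy $\pi^*$ with $D(\pi^*)=\ell$ such that every policy $\pi$ with $m$ memory states satisfies*

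$$U_H(\pi^*)-U_H(\pi)\ge c\,\ell\,\min\{k/m,\,1/k\}.$$

*Proof.* **The MDP.** Let $n=\lceil\max\{C_0m/k,\ 4^{17k}\ell\}\rceil$ for a large absolute constant $C_0$. Put $H=16kn$ and $\gamma=1-1/n$, so that $1/4\le\gamma^n\le1/e$. There is one action besides giving up. It acts as follows, where $\alpha\in(0,1]$ is fixed below.

- For $1\le y\le H$, the run enters $w_1$ at time $y$ with probability $\alpha\gamma^{H-y}/n$.
- For $1\le j\le k$, state $w_j$ loops with probability $\gamma$ and otherwise moves to $w_{j+1}$.
- For $1\le u\le H$, the target is reached $u$ steps after $w_{k+1}$ with probability $\gamma^{H-u}/n$.

The first and last delays are paths of auxiliary states. All remaining probability goes to $s_\bot$. Below, probabilities refer to the Markov chain that never gives up. The policy $\pi^*$ gives up at time $H$, so $U_H(\pi^*)=\mathbb E(H-\tau)^+$.

**Estimates.** The holding time $G$ of a waiting state has $\chi:=\mathbb E\gamma^G=\gamma/(1+\gamma)\ge1/3$. Reweight its law by $\gamma^G/\chi$, and mark the new law with a tilde. It is geometric with mean at most $n$. So under the new law, a sum of at most $k$ holding times is at most $2kn$ with probability at least $1/2$. Define

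$$f_j(y)=\tfrac{\alpha}{n}\gamma^{H-y}\chi^{j-1},\qquad b_j(y)=\gamma^y\chi^{k+1-j},\qquad Z=nf_j(y)b_j(y)=\alpha\gamma^H\chi^k .$$

Let $e_j(y)$ be the probability of entering $w_j$ at time $y$. Let $W_j(y)$ be the expectation of $(H-\tau)^+$ given that the run is at $w_j$ at time $y$. For integers $y\ge0$,

$$W_{k+1}(y)=\frac{\gamma^y}{n}\sum_{0\le i<H-y}i\gamma^i .$$

This is at most $n\gamma^y$, and it is at least $n\gamma^y/8$ when $H-y>n$. Reweighting the holding times gives

$$W_j(y)\le nb_j(y),\qquad W_j(y)\ge \tfrac{n}{16}b_j(y)\ \ (y\le12kn),\qquad e_j(y)\ge\tfrac12f_j(y)\ \ (2kn<y\le H).\tag{1}$$

Likewise, if $\Sigma$ is the total holding time, then for $t\le H$,

$$\Pr(\tau=t)=Zn^{-2}\gamma^{H-t}\,\tilde{\mathbb E}(t-1-\Sigma)^+ .$$

Hence $k^2nZ\le D(\pi^*)\le256k^2nZ$, where the lower bound uses only $t>H-n$. At $\alpha=1$ we have $Z\ge4^{-17k}$, and so $D(\pi^*)\ge\ell$. Choose $\alpha$ such that $D(\pi^*)=\ell$. Then

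$$k^2nZ\ge\ell/256.\tag{2}$$

**Decomposing the loss.** Let $J_{s,z},D_{s,z}$ be the parameters of $\pi$ started at $s$ with memory state $z$. Put

$$\Phi_s(y)=\max\Big\{0,\ \max_z\,[(H-y)J_{s,z}-D_{s,z}]\Big\}.$$

This function is convex and nonincreasing, with at most $m$ kinks. Conditioning on the first step gives $\Phi_s(y)\le\sum_{s'}P(s,s')\Phi_{s'}(y+1)$ for live $s$. Thus $\Phi_{s_t}(t)$, stopped at absorption, is a bounded submartingale. It starts at or above $U_H(\pi)$ and ends at $(H-\tau)^+$. In particular $\Phi_j:=\Phi_{w_j}\le W_j$.

Its drift at $w_j$ at time $y$ is

$$\xi_j(y)=\gamma\Phi_j(y+1)+\tfrac1n\Phi_{j+1}(y+1)-\Phi_j(y)\ge0.$$

The run is at $w_j$ at time $y$ with probability $\mu_j(y)=ne_{j+1}(y+1)$. Therefore the loss $R=U_H(\pi^*)-U_H(\pi)$ satisfies

$$R\ge\sum_{j=1}^k\sum_y\mu_j(y)\xi_j(y),\qquad R\ge\sum_ye_j(y)\big(W_j(y)-\Phi_j(y)\big)\quad\text{for each }j.\tag{3}$$

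**Good ages.** Fix $j\le k$ and let $Y=\{3kn,\dots,4kn-1\}$. Suppose $\Phi_j<W_j/2$ on more than a quarter of $Y$. Then (1)–(3) give $R\ge knZ/256\ge c\ell/k$, and we are done. So assume that this happens for no $j$.

Let $v_j(y)=\Phi_j(y)-\Phi_j(y+1)$ and $\Delta_y=v_j(y-1)-v_j(y)\ge0$. At most $2m$ of the $\Delta_y$ are nonzero. Call $y_0\in Y$ *good* if $\Phi_j(y_0)\ge W_j(y_0)/2$ and the window $(y_0,y_0+8n]$ contains at most $64m/k$ nonzero $\Delta_y$. An average window contains at most $16m/k$ of them, so at least half of $Y$ is good.

**The drift near a good age.** Fix a good $y_0$ and put $b=b_j(y_0)$. By convexity and (1),

$$v_i(y)\le\Phi_i(y-n)/n\le4b_i(y)\qquad(y\ge n,\ i\le k+1).$$

We have $\Phi_j(y_0)\ge nb/32$ and $\Phi_j(y_0+5n)\le nb/128$, so $v_j(y_0)\ge3b/640$. Also $v_j(y_0+8n)\le4e^{-8}b$. Hence the sum $V$ of the $\Delta_y$ in the window is at least $b/400$.

For $y>y_0$,

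$$\xi_j(y)-\xi_j(y-1)=\Delta_y+\frac{v_j(y)-v_{j+1}(y)}n\ge\Delta_y-\beta,\qquad\text{where }\beta=\frac{12b}{n}.$$

It follows that

$$\xi_j(y')\ge\sum_{y_0<y\le y'}\big(\Delta_y-\beta(y'-y+1)\big)^+ .$$

To see this, sum the increments from the first $y$ whose term is positive, and use $\xi_j(y-1)\ge0$.

Since $\Delta_y\le4b$, each term vanishes within $n/3$ steps. Summing over $y'$ and applying Cauchy–Schwarz gives

$$\sum_{y'=y_0}^{y_0+9n-1}\xi_j(y')\ \ge\sum_{y_0<y\le y_0+8n}\Big(\frac{\Delta_y^2}{2\beta}-\Delta_y\Big)\ \ge\ V\Big(\frac{Vkn}{1536\,bm}-1\Big)\ \ge\ c\,\frac{bkn}{m}.$$

The last step uses $kn\ge C_0m$.

**Summing up.** On this range, (1) gives $\mu_j(y')\ge nf_j(y_0)/6=Z/(6b)$. There are at least $kn/2$ good ages, and each $y'$ lies in at most $9n$ of their ranges. Thus $\sum_y\mu_j(y)\xi_j(y)\ge ck^2nZ/m$. Summing over $j$ and using (2) and (3) yields $R\ge c\ell k/m$. □

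*Proof of the lower bound in Theorem 3.2.* Let $m=\mathsf{Mem}(\ell,\varepsilon,\eta)$. We may assume $m\le\Lambda/\rho$, and hence $m\le\rho\ell/\varepsilon$. Apply Lemma 4.1 with

$$k=\max\{1,\lfloor c_0\min\{\Lambda,1/\rho\}\rfloor\}$$

for a small constant $c_0$. Then $e^{Ck}=O(\rho/\varepsilon)$, so $H=O(\rho\ell/\varepsilon)$. A policy as in Definition 3.1 has loss at most $\varepsilon H+\eta\ell=O(\rho\ell)$. Hence $\min\{k/m,1/k\}\le C_1\rho$, with $C_1$ independent of $c_0$.

Take $c_0<1/C_1$. If $\rho\ge c_0$, the claimed bound is trivial. Otherwise $1/k\ge\rho/c_0>C_1\rho$, so $m\ge k/(C_1\rho)$. □

Restricted models need more memory. The following theorem is proved in Appendix A.

**Theorem 4.2 (Restricted models).** *Let $\ell\ge1$, $\varepsilon\le10^{-5}$ and $\eta=0$.*

1. *With deterministic updates, $\Theta(\ell/\varepsilon)$ memory states are necessary and sufficient.*
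2. *Timer policies need $\Omega(\min\{(\ell/\varepsilon)^{2/3},\varepsilon^{-2}\})$ memory states.*
3. *For all $k$ and $K$, there is an MDP without a give-up action in which some policy has $D\le1$, while every policy with fewer than $k$ memory states has $D>K$.*

## 5. Policies with Optimal Memory

The upper bound rests on the following proposition. Its main error term is relative to the ECD, and its additive error affects the memory only logarithmically.

**Proposition 5.1.** *Let $0<\delta\le\theta\le1/4$ and $H>0$. Every MDP has a policy $\pi$ with $O(\theta^{-1}\ln(2\theta/\delta))$ memory states such that*

$$U_H(\pi)\ge\sup_{\pi'}\,[HJ(\pi')-(1+3\theta)D(\pi')]-8\delta H.$$

Section 5.1 shows that a value certificate with few concave pieces yields a policy with little memory. Section 5.2 builds such a certificate. Section 5.3 completes the proofs.

### 5.1. From certificates to policies

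An *$m$-piece certificate* assigns a function $\Psi_s:[0,H]\to\mathbb R$ to each state. It has $\Psi_s(y)=H-y$ on $T$ and $\Psi_{s_\bot}=0$. For each live $s$ we require:

- **(C1)** There are $m$ continuous concave functions $\psi_{s,i}$, defined on nonempty compact intervals $I_{s,i}$ with union $[0,H]$, such that $\Psi_s(y)=\max\{\psi_{s,i}(y):y\in I_{s,i}\}$.
- **(C2)** $\Psi_s(y)\le H-y$ for all $y$.
- **(C3)** For each $y$, either $\Psi_s(y)\le0$, or $y\le H-1$ and $\Psi_s(y)\le\max_a\sum_{s'}P(s,a,s')\Psi_{s'}(y+1)$.

The action in (C3) may depend on the exact age. Nevertheless, a policy only needs to remember the index of a piece.

**Lemma 5.2.** *Given an $m$-piece certificate, some policy with $m$ memory states has $U_H\ge\Psi_{s_0}(0)$.*

*Proof.* Identify a pair $(v,d)$ with the line $y\mapsto v(H-y)-d$. For live $s$, let $K_{s,i}$ be the set of pairs in $[0,1]\times[0,\infty)$ whose line is at least $\psi_{s,i}$ on $I_{s,i}$. This set is compact and convex, and it contains $(1,0)$ by (C2). Let $K=\prod_{s,i}K_{s,i}$. Targets always carry the pair $(1,0)$, and $s_\bot$ carries $(0,0)$.

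A *move* consists of an action $a$ and a map $j:S\to\{1,\dots,m\}$. Given $p=(v_{s,i},d_{s,i})_{s,i}\in K$, a move at $s$ has the pair

$$\sum_{s'}P(s,a,s')\,\big(v_{s',j(s')},\ d_{s',j(s')}+v_{s',j(s')}\big).$$

Its line at $y$ is the average of the successors' lines at $y+1$. Let $B_s(p)$ be the convex hull of the pairs of all moves at $s$.

By (C1) and (C3), for each $y\in I_{s,i}$ some move has a line that is at least $\psi_{s,i}(y)$ at $y$. Giving up covers the case $\Psi_s(y)\le0$. The expression $v(H-y)-d-\psi_{s,i}(y)$ is continuous, affine in $(v,d)$ and convex in $y$. By the minimax theorem, a single pair in $B_s(p)$ works for all $y\in I_{s,i}$.

Hence $p\mapsto\prod_{s,i}(B_s(p)\cap K_{s,i})$ is a correspondence from the compact convex set $K$ to itself, with nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point.

At the fixed point, each $(v_{s,i},d_{s,i})$ is the mean pair of a distribution over moves. At $s$ with memory state $i$, the policy draws a move $(a,j)$ from this distribution, plays $a$, and moves to memory state $j(s')$. This fits our model, since $j(s')$ can be drawn after the transition, conditionally on $a$.

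Let $(v_t,d_t)$ be the pair at time $t$. Then $v_t$ is a martingale, and for every $N$,

$$d_0=\mathbb E d_N+\sum_{t<N}\mathbb E[v_t\mathbf 1\{t<\tau\}].$$

Since $d_N\ge0$, the series converges and its terms tend to zero. So $v_t$ is the conditional probability of reaching $T$. This gives $J=v_0$ and $D=\sum_t\Pr(t<\tau<\infty)\le d_0$. Start in a piece that attains $\Psi_{s_0}(0)$. □

### 5.2. A certificate with few pieces

**The value function.** Put $\kappa=1+\theta$ and $H'=(1-\theta)H$. For real $y$, let

$$W_s(y)=\sup_\pi\,[(H'-y)J_s(\pi)-\kappa D_s(\pi)].$$

This function is convex with slopes in $[-1,0]$. It equals $H'-y$ on $T$ and $0$ at $s_\bot$. For live $s$, it vanishes when $y\ge H'-\kappa$, and

$$W_s(y)=\max_a\sum_{s'}P(s,a,s')W_{s'}(y+\kappa).\tag{4}$$

By backward induction, $W_s$ has finitely many affine pieces on each bounded interval.

Let $-v_s(x)$ be its right derivative at $x$. Let $L_{s,x}$ be the corresponding tangent line, and put $R_{s,x}=W_s-L_{s,x}\ge0$. For live $s$, some action $a$ attains (4) on a right neighborhood of $x$. For this action,

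$$L_{s,x}(y)=\sum_{s'}P(s,a,s')L_{s',x+\kappa}(y+\kappa)\quad\text{for all }y.\tag{5}$$

**Labels.** Let $r_0=\delta H/\theta$. A *label* $z=(r,x,\sigma)$ has a scale $r\in r_02^{\mathbb Z}$, a point $x\in r\mathbb Z$ and a direction $\sigma\in\{-1,1\}$. Its *expiry* is $e_z=x-6\sigma r$, and we require that $r\le r_0$ or $e_z\ge4r$. The label is *valid* on $I_z=[e_z-2r,e_z]$. For $y\in I_z$, put $b=e_z-y$ and

$$\varphi_{s,z}(y)=2L_{s,x}(x-\kappa b)-W_s(x+6\sigma r-\kappa b)+\delta b.\tag{6}$$

This function is concave in $y$. With $u=x+6\sigma r-\kappa b$ and $\omega_s(x)=\delta+\theta v_s(x)$, it can be rewritten as

$$\begin{aligned}\varphi_{s,z}(y)&=L_{s,x}(y-\theta b)-R_{s,x}(u)+\delta b\\&=W_s(y)-R_{s,x}(y)-R_{s,x}(u)+\omega_s(x)\,b.\end{aligned}\tag{7}$$

We have $x-y=6\sigma r+b$ and $u-y=12\sigma r-\theta b$. So $x$ and $u$ lie on side $\sigma$ of $y$, with

$$4r\le|x-y|\le8r,\qquad 4r\le|u-y|\le14r.\tag{8}$$

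In words, a label earns a bonus for its remaining lifetime and pays for the curvature of $W_s$ on one side of $y$.

For $y\in[0,H]$, let $\Phi_s(y)$ be the supremum of $\varphi_{s,z}(y)$ over the labels valid at $y$.

**Lemma 5.3.** *The supremum is attained, and*

$$W_s(y)\le\Phi_s(y)\le W_s((1-\theta)y)+5\delta H.$$

*For live $s$ and $y\le H-1$, we also have $\Phi_s(y)\le\delta+\max_a\sum_{s'}P(s,a,s')\Phi_{s'}(y+1)$.*

*Proof.* For every small $r$, some label of scale $r$ has $\sigma=1$ and $b\in[r,2r]$. Since $W_s$ is affine just to the right of $y$, (7) gives $\varphi_{s,z}(y)>W_s(y)$ for this label once $r$ is small enough. Every label valid at $y$ has $\varphi_{s,z}(y)\le W_s(y)+r$ and $2r\le y+2r_0$. So only finitely many labels can do better. This proves attainment and the lower bound.

From $b\le y+2r_0$ we get $\theta b\le\theta y+2\delta H$ and $\delta b\le3\delta H$. By (7),

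$$\varphi_{s,z}(y)\le W_s(y-\theta b)+\delta b,\tag{9}$$

which gives the upper bound.

For the last claim, let $z$ attain $\Phi_s(y)$. If $b<1$, then (9) gives $\Phi_s(y)\le W_s(y-\theta)+\delta$. The claim follows from (4) and $W\le\Phi$.

If $b\ge1$, then $z$ is valid at $y+1$. Take the action from (5). The point $x-\kappa(b-1)$ is at most $x$, so $L_{s',x}\ge L_{s',x+\kappa}$ at this point, by convexity. Apply (5) to the first term of (6) and (4) to the second. This gives

$$\sum_{s'}P(s,a,s')\varphi_{s',z}(y+1)\ge\varphi_{s,z}(y)-\delta.\qquad\square$$

**Lemma 5.4 (Key lemma for counting).** *For each $s$, only $O(\theta^{-1}\ln(2\theta/\delta))$ labels attain $\Phi_s(y)$ for some $y\in[0,H]$.*

*Proof.* We drop the subscript $s$. Let $\zeta=1/112$. Call a point a *mark* if the monotone function

$$x\mapsto\Big\lfloor\frac{\ln(\omega(x)/\delta)}{\ln(1+\zeta\theta)}\Big\rfloor$$

is discontinuous there. There are $O(\theta^{-1}\ln(2\theta/\delta))$ marks. If $p$ and $q$ lie in an interval without marks, then

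$$|v(p)-v(q)|\le\zeta\,\omega(o)\quad\text{for every }o\text{ in that interval},\qquad\omega(q)\ge\omega(p)/2.\tag{10}$$

Let $z=(r,x,\sigma)$ attain $\Phi(y)$. Suppose first that $16r>r_0$ and $y<48r$. Then $0\le e_z\le50r$ and $r\le H$. There are $O(1)$ such labels per scale, and $O(\ln(2\theta/\delta))$ in total.

Otherwise put $r'=16r$. For each direction $\sigma'$, there is a label $z'=(r',x',\sigma')$ with $b'=e_{z'}-y\in[r',2r']$. Let $u'$ be its point in (7). Write $\omega=\omega(x)$. By (7) and $\varphi_z(y)\ge W(y)$,

$$\varphi_z(y)\le L_x(y)+2r\omega,\qquad R_x(y)\le2r\omega.\tag{11}$$

We use the two competitors $z'$ to find two marks.

*There is a mark in the closed interval between $x$ and $y+14\sigma r'$.* Suppose not, and take $\sigma'=\sigma$. By (8), this interval contains $x'$ and $u'$. From $L_{x'}(x')\ge L_x(x')$ and (10), we get $L_{x'}(y)\ge L_x(y)-14\zeta\omega r'$. Also $R_{x'}(u')\le14\zeta\omega r'$. Hence

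$$\varphi_{z'}(y)\ge L_x(y)+(\tfrac12-28\zeta)\,\omega r'=L_x(y)+4r\omega>\varphi_z(y),$$

a contradiction.

*Let $w=(x+y)/2$. There is a mark in the closed interval between $w$ and $y-14\sigma r'$.* Convexity and (8) give $R_x(y)\ge2r|v(w)-v(x)|$. So (11) implies $|v(w)-v(x)|\le\omega$, and thus $\omega(w)\ge(1-\theta)\omega\ge3\omega/4$. Suppose that the interval has no mark, and take $\sigma'=-\sigma$. The interval contains $y$, $x'$ and $u'$. By (7) and (10),

$$\varphi_{z'}(y)\ge W(y)+(\tfrac12-28\zeta)\,\omega(w)r'\ge W(y)+3r\omega>\varphi_z(y),$$

again a contradiction.

The two marks are at least $|x-w|\ge2r$ apart, and both lie within $232r$ of $x$. Let $z$ charge $|g|/(2r)$ to each gap $g$ between consecutive marks that is contained in $[x-232r,x+232r]$. Its charges sum to at least $1$.

A gap $g$ is charged only at scales $r\ge|g|/464$, and by at most $930$ labels per scale. It therefore receives at most $\sum_r465|g|/r\le465\cdot928$. So the number of labels is at most a constant times the number of marks. □

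### 5.3. Final Construction

*Proof of Proposition 5.1.* For live $s$, define

$$\Psi_s(y)=\frac{\Phi_s(y)-\delta(H-y)-5\delta H}{1-\theta}.$$

Lemma 5.4 and the concavity of (6) give (C1) with $m=O(\theta^{-1}\ln(2\theta/\delta))$.

By Lemma 5.3, at every state the right-hand side is at most $W_s((1-\theta)y)/(1-\theta)$. This bound is at most $H-y$, which gives (C2). It equals the prescribed value of $\Psi_s$ on $T$ and at $s_\bot$. For live $s$, it is zero when $y\ge H-1$. Together with the last claim of Lemma 5.3, these facts give (C3).

Lemma 5.2 now yields a policy with

$$U_H\ge\frac{W_{s_0}(0)-6\delta H}{1-\theta}\ge\sup_{\pi'}\Big[HJ(\pi')-\frac{1+\theta}{1-\theta}D(\pi')\Big]-8\delta H.$$

Finally, $(1+\theta)/(1-\theta)\le1+3\theta$. □

*Proof of the upper bound in Theorem 3.2.* Take $\theta=\rho/16$ and $\delta=\varepsilon/16$. For every $H$, Proposition 5.1 gives a policy with $O(\Lambda/\rho)$ memory states and

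$$U_H\ge H(\mathcal J^*(\ell)-8\delta)-\ell-3\theta\ell .$$

We check the hypothesis of Lemma 3.5 with $J_0=\mathcal J^*(\ell)-14\delta$.

- If $\rho=\eta$, it holds with $\ell'=(1+\eta)\ell$.
- If $\rho=\varepsilon$, it holds with $\ell'=\ell$, because $3\theta\ell\le6\delta H$ for $H\ge\ell/2$.
- Otherwise, the minimality of $\rho$ gives $\rho\ell/\varepsilon=\Lambda/\rho$. Take $\ell'=\ell$. For $H\ge\Lambda/\rho$ we have $3\theta\ell\le3\delta H$. For smaller $H$, backward induction maximizes $U_H$ exactly, using a step counter with $\lceil H\rceil+1=O(\Lambda/\rho)$ states.

In each case we obtain $D\le(1+\eta)\ell$ and $J\ge\mathcal J^*(\ell)-15\delta\ge\mathcal J^*(\ell)-\varepsilon$. □

**Remark 5.5 (Significance).** By Theorem 4.2, a counter of length $\Theta(\ell/\varepsilon)$ is optimal among deterministic memories. In the high-accuracy regime $\varepsilon\ell\le1$, stochastic updates reduce its size to nearly the square root, while the budget is still met exactly. As $\varepsilon\to0$, no autonomous randomized counter achieves this reduction.

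## 6. Concluding remarks

We determined, for all $\ell$ and $\varepsilon$, the order of the memory needed for $\varepsilon$-optimal reachability with ECD at most $\ell$. Three questions remain open.

(a) Our upper bound uses a fixed-point theorem. We do not know how to compute or learn policies of this size efficiently.

(b) With slack, the bounds of Theorem 3.2 differ when $\eta\Lambda$ is large. For fixed $\eta$ and $\varepsilon\to0$, they are $\Omega(\eta^{-2})$ and $O(\eta^{-1}\ln\varepsilon^{-1})$. We do not know whether the memory stays bounded in this limit.

(c) For timer policies we proved only a lower bound.

## Impact Statement

This is a theoretical study of controller size. We foresee no direct societal effects.

## A. Proof of Theorem 4.2

As in Section 4, if $D(\pi^*)=\ell$, then every $\pi\in\Pi^\varepsilon_{\mathsf{opt}}(\mathcal M,T,\ell)$ has loss $U_H(\pi^*)-U_H(\pi)\le\varepsilon H$.

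### A.1. Deterministic updates

**Upper bound.** Take an $\varepsilon/2$-optimal policy. By Derman & Strauch (1966), some randomized policy that depends only on the state and the time has the same state-action distribution at every step. Let it give up at time $\lceil2\ell/\varepsilon\rceil$. This does not increase $D$, and by Markov's inequality it lowers $J$ by at most $\varepsilon/2$.

**Lower bound.** Given $m$, let $n=\max\{4m,\lceil4\ell\rceil\}$. There is one live state, in which each attempt succeeds with probability $q$. Let $\pi^*$ give up after $n$ attempts. At $q=1/n$, its ECD is $n(1-2(1-1/n)^n)\ge\ell$. So we can choose $q\le1/n$ with $D(\pi^*)=\ell$, and then $qn^2\ge\ell$.

Put $H=n+\frac12$. Giving up after $Q$ attempts has payoff $\sum_{t\le Q}(H-t)q(1-q)^{t-1}$, which is largest at $Q=n$. If $|Q-n|\ge n/4$, the loss is at least $qn^2/512\ge\ell/512$, because $(1-q)^{2n}\ge1/16$.

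Now let $Q$ be the number of attempts that a policy with $m$ memory states and deterministic updates makes if all attempts fail. Its memory sequence is periodic from time $m$ on, with some period $p\in[n/4,n/2]$. Hence

$$\Pr(Q\ge m+6p)\ge\Pr(Q\ge m+p)^6.$$

So either $Q<3n/4$ or $Q\ge3n/2$ has probability at least $1/10$. This gives $2\varepsilon n\ge\ell/5120$. For $\varepsilon\le10^{-5}$, it forces $n=4m$ and $m=\Omega(\ell/\varepsilon)$. □

### A.2. Timer policies

**Lemma A.1.** *Let $(X_t)$ be a time-homogeneous Markov chain with $m$ states, and let $g$ be a real function on its states. Let $N\ge16$ and $w\ge\sqrt N$ be integers. If*

$$\sum_{t=1}^{8N}\Pr(|g(X_t)-t|>w)\le N/1000,$$

*then $m\ge\frac1{12}\lfloor(N-1)/(23w)\rfloor^2$.*

*Proof.* Let $Q$ be the transition matrix and $\gamma=1-1/N$. Let $G$ be independent of the chain, with $\Pr(G=u)=\gamma^u/N$ for $u\ge0$. For the chain started at $x$, define

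$$Y=g(X_G)-G,\qquad b(x,t)=\Pr\nolimits_x(|Y-t|>w),\qquad f(x)=\mathbb E_xe^{\mathrm iY/(10w)}.$$

The hypothesis gives $\mathbb Eb(X_1,1)\le1/1000+e^{-8}\le1/500$. Conditioning on $G\ge1$ shows that $\gamma^{t-1}b(X_t,t)$ is a nonnegative supermartingale. By the maximal inequality, with probability at least $3/4$,

$$b(X_t,t)\le1/20\quad\text{for all }1\le t\le N.\tag{12}$$

The same conditioning gives $|f-e^{-\mathrm i/(10w)}Qf|\le2/N$. Therefore

$$\mathbb E|f(X_{t+1})-f(X_t)|^2\le\mathbb E|f(X_{t+1})|^2-\mathbb E|f(X_t)|^2+\frac4N+\Big(\frac1{10w}+\frac2N\Big)^2 .$$

These terms sum to at most $6$ over $1\le t<N$. So some trajectory satisfies (12) and has squared increments of $f$ summing to at most $12$.

On this trajectory, (12) has two consequences. Visits to the same state are at most $2w$ steps apart, and $|f(X_t)-e^{\mathrm it/(10w)}|\le1/5$.

Take $r=\lfloor(N-1)/(23w)\rfloor$ time windows of length $20w$, separated by $3w$. They visit disjoint sets of states, of sizes $m_1,\dots,m_r$. Across each window, $f$ moves by at least $2\sin1-2/5>1$. Erasing loops in window $j$ leaves fewer than $m_j$ steps, so its squared increments sum to at least $1/m_j$. Thus $12\ge\sum_j1/m_j\ge r^2/m$. □

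**The MDP.** Let

$$N=\lceil\max\{16,\ell,(\ell/\varepsilon)^{2/3}\}\rceil,\qquad M=8N,\qquad H=3M,\qquad w=\lceil C\varepsilon N^2/\ell\rceil,$$

with $C$ large. Then $w\ge\sqrt N$. There is one action besides giving up. The run follows a path and leaves it at time $t$ with probability $\alpha/M$, for each $1\le t\le M$. With the remaining probability it ends in $s_\bot$.

On leaving at time $t$, the run lands in state $c_k$ with probability $q(t,k)=w/(8(t-k)^2)$, for each $1\le k\le M$ with $|t-k|\ge w$. These probabilities sum to at most $1/2$. Otherwise it lands in the target. From $c_k$, a path of length $H-k$ leads to the target, so continuing is worth $k-t$.

Let $\pi^*$ continue exactly when $k>t$. At $\alpha=1$, its ECD lies in $[2N,24N]$. Choose $\alpha\ge\ell/(24N)$ such that $D(\pi^*)=\ell$.

**A good timer tells the time.** For a timer policy, let $p(k,x)$ be the probability of reaching the target from $c_k$ with memory state $x$. Define

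$$\mathrm{err}(t,x)=\sum_{k<t}q(t,k)(t-k)\,p(k,x)+\sum_{k>t}q(t,k)(k-t)(1-p(k,x)).$$

The timer is independent of the exit time. Giving up before the exit loses at least $M$, which exceeds $\mathrm{err}(t,x)$. So a loss of at most $\varepsilon H$ implies

$$\sum_{t=1}^M\mathbb E\,\mathrm{err}(t,X_t)\le\varepsilon HM/\alpha=O(\varepsilon N^3/\ell).$$

Suppose $t'-t=d\ge4w$. At least $d/2$ indices $k$ lie in $[t+w,t'-w]$. Each contributes at least $w/(8d)$ to $\mathrm{err}(t,x)+\mathrm{err}(t',x)$, so this sum is at least $w/16$.

Let $g(x)$ minimize $\mathrm{err}(\cdot,x)$. Then $|g(x)-t|>4w$ implies $\mathrm{err}(t,x)\ge w/32$. For large $C$, Markov's inequality shows that Lemma A.1 applies with $4w$ in place of $w$. Since also $m\ge1$, we get

$$m=\Omega\big((N/w)^2\big)=\Omega\big(\min\{(\ell/\varepsilon)^{2/3},\varepsilon^{-2}\}\big).\qquad\square$$

### A.3. No give-up action

Let $B\ge2$ and $\alpha=1/(3k)$. For $1\le j\le k$, the initial state moves with probability $\alpha B^{-j}$ to a waiting state $u_j$. This state has a geometric holding time of mean $B^{2j}$ and then leads to a common junction.

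The junction is the only state with a choice. For $1\le i\le k$, action $i$ leads with probability $B^{-i}$ to a waiting state of mean holding time $B^{2i}$, which is followed by the target. All remaining probability goes to a non-target sink.

The policy that plays action $j$ after $u_j$ has

$$D=\sum_{j=1}^k\alpha B^{-2j}(2+2B^{2j})\le1.$$

Consider a policy with fewer than $k$ memory states. Some action $j$ has probability at most $1/2$ at the junction in every memory state. Given a visit to $u_j$, with probability at least $1/4$ the run waits there for at least $B^{2j}/2$ steps and then plays an action $i\ne j$. Hence

$$D\ge\frac{\alpha B^{-j}}4\,\min_{i\ne j}B^{-i}\Big(\frac{B^{2j}}2+B^{2i}\Big)\ge\frac{\alpha B}8,$$

which exceeds $K$ for large $B$. □
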